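\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\Rel}{\operatorname{Rel}}

\title{Optimal growth of randomly seeded lattice structures:\\ the cost of control up to the bootstrap threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker flips one spin at a time in the two-dimensional zero-temperature Ising model with a small positive field, and the system freezes after each flip. We determine, to first order, the minimal expected number of flips needed to reach the all-plus state on the $N\times N$ torus from a dilute random initial state. This state is generated either by independent $2\times2$ seeds of density $\rho\to0$, or by a quench from plus density $p\to0$, in which case $\rho=p^2/3$. If $\rho N\to\infty$ and $\rho\log N\to\alpha$, the optimal cost is $(\cC(\alpha)+o(1))/\rho$ with high probability. The function $\cC$ is explicit, equals $3293/4480$ at $\alpha=0$, and vanishes exactly for $\alpha\ge\pi^2/36$. We also solve the regime in which $\rho N$ has a finite positive limit, and we construct an asymptotically optimal policy. As a consequence, the uncontrolled quench has a sharp threshold for reaching the all-plus state at $p=\pi/\sqrt{12\log N}$.
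\end{abstract}

\section{Introduction}

When a structure grows on a substrate that carries many nuclei, a single intervention can have a large effect. A front that is pushed onto a nucleus absorbs it, may then reach a second one, and so on. An efficient protocol should therefore act only where this spontaneous growth stops. It is natural to ask how many interventions are needed, and how their number falls to zero as the density of nuclei increases.

De Jongh, Boucherie and van Lieshout \cite{JBL} introduced a Markov decision process (MDP) in which such questions are precise. A decision maker flips one spin of a zero-temperature Ising model, waits until a local minimum of the energy is reached, and repeats until all spins are plus. They solved the problem for one droplet. De Jongh, Spitoni and Cirillo \cite{JSC} found the optimal policy for two stripes. They also compared policies numerically for a stripe and a droplet and for two droplets; in the latter case diagonal growth performed best. A single-cluster problem for Kawasaki dynamics is solved in \cite{BJ}. Among the directions proposed in \cite{JSC} are the interaction of many droplets, and the use of bootstrap percolation to find critical thresholds under minimal control. We address these two questions together.

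In two-neighbor bootstrap percolation there is no control, and a plus spin never flips back. Aizenman and Lebowitz \cite{AL} showed that the critical density has order $1/\log N$. Holroyd \cite{H} found the constant $\pi^2/18$, and the order of the second term is determined in \cite{HM}. The relation with the zero-temperature Ising model in a field is discussed by Spirin, Krapivsky and Redner \cite{SKR}. In the Ising model, however, most of the plus spins of a dilute configuration disappear. The closest threshold result we know is that of Coker and Gunderson \cite{CG}, for a deterministic automaton in which isolated infected sites recover. There, as here, growth is driven by pairs of sites. A model with spontaneous recovery is studied in \cite{OS}.

We consider the MDP started from seeds of small density $\rho$. The side $N$ of the torus ranges from order $1/\rho$ to exponential in $1/\rho$, so that there are at least of order $N$ seeds. Theorem~\ref{t:main} gives the leading term of the optimal hitting time in this range, the optimum being taken over all policies. As long as $\rho\log N\to0$, it is asymptotically optimal to start anywhere and grow one square. On exponentially large tori the decision maker starts in an atypically favorable region, and the cost decreases continuously to zero as $\rho\log N$ increases to $\pi^2/36$. The endpoint of this curve yields the sharp threshold of the uncontrolled dynamics (Theorem~\ref{t:threshold}). Our policy combines the diagonal flips favored in \cite{JBL,JSC} with flips in the middle of gaps of width three, which also appear in the optimal policy for stripes.

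The main difficulty is the lower bound. A policy sees the whole configuration and may act on any number of droplets, and one flip may start an avalanche. We dominate the MDP by an auxiliary process in which each flip earns a credit whose mean is essentially at most one. We then show that every successful history crosses a family of \emph{disjoint} strips, and that its credit pays for the gaps between the seeds in these strips. The merging of rectangles is a standard tool of bootstrap percolation \cite{AL,H}, and the variational problem of Section~\ref{s:var} is Holroyd's, with a different integrand. The constant $\pi^2/36$ is a case of an integral of Holroyd, Liggett and Romik \cite{HLR}.

Section~\ref{s:model} defines the model and states the results. Section~\ref{s:strip} computes the cost of crossing a strip. The policy is constructed in Section~\ref{s:upper}, and the matching lower bound is proved in Section~\ref{s:lower}. Section~\ref{s:concl} contains concluding remarks.

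\section{The model}\label{s:model}

\subsection{The stochastic Ising model at zero temperature}

Let $\Lambda=(\ZZ/N\ZZ)^2$, with the graph distance. We identify a configuration with its set of plus sites. Each site carries a Poisson clock of rate one. When its clock rings, the site becomes plus if it has at least two plus neighbors, and minus otherwise. A site that would change is \emph{susceptible}. The next flip is uniform among the susceptible sites, so this is a time change of the zero-temperature Metropolis dynamics in a small positive field used in \cite{JSC}.

Every flip lowers the energy. Hence, from any $\sigma$, the dynamics reaches a \emph{robust} configuration $\Rel(\sigma)$, that is, one without susceptible sites. The \emph{closure} $[\sigma]$ is the smallest superset of $\sigma$ that contains every site with two neighbors in it. We use three elementary facts throughout.
\begin{itemize}
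\item Evolutions driven by the same clocks preserve inclusion.
\item The evolution started from $\sigma$ stays inside $[\sigma]$.
\item If every site of $\sigma$ has two neighbors in $\sigma$, then these sites never flip and $\Rel(\sigma)=[\sigma]$.
\end{itemize}

A \emph{rectangle} is a product of two arcs of $\ZZ/N\ZZ$, each with at least two points. An arc may be the whole circle, and then the rectangle has no corners. A \emph{layer} is a row or column added along an entire side. A \emph{seed} is a $2\times2$ square, and its lower left site is its \emph{anchor}.

\subsection{The Markov decision process}

The states are the robust configurations. At each epoch the decision maker flips one site or does nothing, and the system relaxes with fresh clocks. Let $\tau$ be the number of epochs needed to reach the all-plus configuration. With reward one in that configuration and zero elsewhere, the optimal hitting time and the optimal value are
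\[
T(\sigma)=\inf_\pi\EE^\pi_\sigma[\tau],\qquad
v^*_\lambda(\sigma)=\frac1{1-\lambda}\sup_\pi\EE^\pi_\sigma[\lambda^\tau].
\]
Policies may be randomized and may use the entire past, including past clocks. Since the MDP is finite, stationary deterministic policies give the same optima \cite{P}.

We consider two laws for the initial state $\sigma_0$.
\begin{itemize}
\item[(S)] \emph{Independent seeds.} Each site is the anchor of a seed with probability $1-e^{-\rho}$, independently, and $\sigma_0$ is the closure of the union of the seeds.
\item[(Q)] \emph{Quench.} Each site is plus with probability $p$, independently, and $\sigma_0$ is the robust configuration reached by the dynamics. In this case we set $\rho=p^2/3$.
\end{itemize}
The decision maker observes $\sigma_0$, so $T(\sigma_0)$ is a random variable.

\subsection{The optimal hitting time}

Let
\[
\kappa=\frac98,\qquad \delta=\frac{67}{448},\qquad
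f(z)=\kappa e^{-3z}-\delta e^{-4z}(1-e^{-z}).
\]
For $\theta>0$ and $0<r<e^{\kappa\theta}$, put
\begin{equation}\label{e:F}
F_\theta(r)=r+r^2+r^3+e^{-\kappa\theta}r^4+\frac{e^{(\delta-2\kappa)\theta}\,r^5}{1-e^{-\kappa\theta}r},
\end{equation}
and define
\begin{equation}\label{e:C}
\Phi(\theta)=\int_0^{e^{\kappa\theta}}\log\Big[\min(r,1)\Big(1+\frac1{F_\theta(r)}\Big)\Big]\frac{dr}r,
\qquad
\cC(\alpha)=\sup_{\theta>0}\frac{2(\Phi(\theta)-\alpha)}\theta .
\end{equation}
The function $\cC$ is convex and nonincreasing. Lemma~\ref{l:word} shows that $\cC(0)=3293/4480$, that $\cC(\alpha)>0$ for $\alpha<\pi^2/36$, and that $\cC(\alpha)=0$ for $\alpha\ge\pi^2/36$.

\begin{thm}\label{t:main}
Let $N\to\infty$ and $\rho=\rho_N\to0$, and let $\sigma_0$ have law (S) or (Q).
\begin{itemize}
\item[(i)] If $\rho N\to\xi\in(0,\infty)$, then $\rho\,T(\sigma_0)\to2\int_0^\xi f(z)\,dz$ in probability.
\item[(ii)] If $\rho N\to\infty$ and $\rho\log N\to\alpha\in[0,\infty)$, then $\rho\,T(\sigma_0)\to\cC(\alpha)$ in probability.
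\item[(iii)] If $\rho\log N\to\alpha\in(\pi^2/36,\infty)$, then $\PP(T(\sigma_0)=0)\to1$.
\end{itemize}
Moreover, let $c_*$ be the limit in (i) or (ii), and let $\lambda=e^{-s\rho}$ with $s>0$ fixed. Then $(1-\lambda)v^*_\lambda(\sigma_0)\to e^{-sc_*}$ in probability.
\end{thm}

For instance, a quench with $N^{-1/2}\ll p\ll(\log N)^{-1/2}$ requires $(\frac{9879}{4480}+o(1))p^{-2}$ flips.

\begin{thm}\label{t:threshold}
Let $\sigma_0$ have law (Q), with $p=p_N$. The probability that $\sigma_0$ is all-plus tends to $0$ if $\limsup p^2\log N<\pi^2/12$, and to $1$ if $\liminf p^2\log N>\pi^2/12$.
\end{thm}

\begin{proof}
This probability increases with $p$. We may therefore assume that $p^2\log N$ is a positive constant different from $\pi^2/12$, and apply Theorem~\ref{t:main}(ii) or (iii).
\end{proof}

The rest of the paper proves Theorem~\ref{t:main}. We write w.h.p.\ for ``with probability tending to one''.

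\section{The cost of crossing a strip}\label{s:strip}

\subsection{Transition probabilities}

Parts (a) and (b) of the next lemma concern the single-droplet actions of \cite{JBL}. Part (c) is the analogue, for a seed, of the transition across a gap of width three in \cite[Lemma~1]{JSC}.

\begin{lem}\label{l:local}
Consider the dynamics on $\ZZ^2$, with no plus sites other than those mentioned.
\begin{itemize}
\item[(a)] Flipping a site adjacent to a rectangle adds the corresponding layer with probability $1/2$ or $2/3$.
\item[(b)] Flipping the site $x$ diagonally adjacent to a corner of a rectangle adds both adjacent layers with probability $1/3$, each one alone with probability $1/9$, and nothing with probability $4/9$.
\item[(c)] Let the rectangle $A$ have last column $0$ and contain the rows $-1,0,1$. Let $B$ have first column $4$ and exactly the rows $0,1$. Flipping $x=(2,0)$ merges $A$ and $B$ with probability $331/864$. With probability $173/864$ it adds to one of them a single layer in the gap. With probability $5/12$ it changes nothing.
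\end{itemize}
\end{lem}

\begin{proof}
Two adjacent plus sites in the layer next to a side are permanent and fill this layer. A single plus site with $j\in\{1,2\}$ neighbors in the layer therefore fills it with probability $j/(j+1)$. This proves (a).

In (b), let $y,y'$ be the neighbors of $x$ that are adjacent to the rectangle. With probability $2/3$ one of them, say $y$, flips before $x$ disappears. Three sites are then susceptible. If $y'$ flips next, both layers are added. If $x$ does, the layer of $y$ is added with probability $1/2$. If the neighbor of $y$ in its layer does, this layer is added, and a race between $x$ and $y'$ adds the other one with probability $1/2$. Thus two layers have probability $\frac23(\frac13+\frac16)=\frac13$, and exactly one has probability $\frac23(\frac16+\frac16)=\frac29$.

In (c), the rectangles merge exactly when $x$ acquires two plus neighbors before it disappears. The first flip is uniform on $x$, $(1,0)$ and $(3,0)$.

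Suppose it is $(1,0)$. The susceptible sites are now $x$, $(3,0)$ and $(1,\pm1)$. If $(1,1)$ flips next, the relevant susceptible sites are $x$, $(3,0)$, $(2,1)$ and $(1,-1)$, and merging has probability $\frac12+\frac14\cdot\frac34=\frac{11}{16}$. So the probabilities of merging and of a single layer are
\[
\tfrac14+\tfrac12\cdot\tfrac{11}{16}=\tfrac{19}{32},\qquad
\tfrac14\cdot\tfrac23+\tfrac12\cdot\tfrac5{16}=\tfrac{31}{96}.
\]
Suppose instead that the first flip is $(3,0)$. The susceptible sites are then $x$, $(1,0)$ and $(3,1)$, and the two probabilities are
\[
\tfrac13+\tfrac13\cdot\tfrac23=\tfrac59,\qquad
\tfrac13\cdot\tfrac12+\tfrac13\cdot\tfrac13=\tfrac5{18}.
\]
Adding the two cases with weights $1/3$ gives (c).
\end{proof}

We call the action in (c) a \emph{bridging flip}. A diagonal flip adds $1/\kappa$ layers on average. A bridging flip is slightly more efficient, and $\delta$ is determined by
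\begin{equation}\label{e:delta}
\frac{173}{864}(\kappa-\delta)+\frac{331}{864}(2\kappa-\delta)=1 .
\end{equation}

\subsection{The cost of a word}

A \emph{strip} $Q$ is a product of two arcs together with a direction of crossing. If it is crossed horizontally, let $w(Q)$ be its number of columns and $h(Q)$ its number of rows. Its \emph{word} has a $1$ for each column of $Q$ that contains an anchor, and a $0$ for every other column. For vertical crossing, rows and columns are exchanged.

For a binary word $\omega$, let $n(\omega)$ and $m(\omega)$ count the occurrences, possibly overlapping, of $000$ and $00001$. Its \emph{cost} is
\[
c(\omega)=\kappa\,n(\omega)-\delta\,m(\omega)\ge0 .
\]
Changing one letter, or cutting the word in two, changes the total cost by $O(1)$.

Let $\omega$ have $w$ independent letters, each equal to $0$ with probability $e^{-z}$, where $z>0$. Then $\EE\,c(\omega)=wf(z)+O(1)$. Put
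\[
Z_w(\theta,z)=\EE\,e^{-\theta c(\omega)},\qquad Z_w(\infty,z)=\PP(n(\omega)=0).
\]
With $F_\infty(r)=r+r^2+r^3$, define for $\theta\in(0,\infty]$
\begin{equation}\label{e:g}
g_\theta(z)=z+\log r,\qquad\text{where } F_\theta(r)=\frac1{e^z-1}.
\end{equation}

\begin{lem}\label{l:word}
Let $0<\theta<\infty$.
\begin{itemize}
\item[(a)] Uniformly in $w,z,\theta$, we have $\log Z_w(\theta,z)=-wg_\theta(z)+O(\theta)$. Also $Z_w(\infty,z)\ge e^{-wg_\infty(z)}$.
\item[(b)] The function $g_\theta$ is positive, decreasing and convex, with $g_\theta(0+)=\kappa\theta$ and $g_\theta\le\theta f$. Moreover, $g_\theta/\theta\to f$ as $\theta\downarrow0$, and $g_\theta\uparrow g_\infty$ as $\theta\uparrow\infty$.
\item[(c)] We have $\Phi(\theta)=\int_0^\infty g_\theta$. This function is increasing, concave and continuously differentiable, and
\[
\lim_{\theta\downarrow0}\frac{\Phi(\theta)}\theta=\int_0^\infty f=\frac{3293}{8960},\qquad
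\lim_{\theta\uparrow\infty}\Phi(\theta)=\int_0^\infty g_\infty=\frac{\pi^2}{36}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) The sequence $\log Z_w(\theta,z)$ is additive up to $O(\theta)$, and $\log Z_w(\infty,z)$ is subadditive. By Fekete's lemma, the claims hold with some rate $g$ in place of $g_\theta(z)$. To identify it, cut a word ending in $1$ into blocks $0^{j-1}1$. The cost is additive over these blocks, and $e^{-\theta c(0^{j-1}1)}$ is the coefficient $a_j$ of $r^j$ in $F_\theta$. With $y$ marking the length, the weighted generating function of such words is
\[
\sum_{k\ge1}\big((e^z-1)F_\theta(e^{-z}y)\big)^k .
\]
Its radius of convergence is $e^g$, which gives \eqref{e:g}.

(b) Positivity follows from $F_\theta(r)<r/(1-r)$ for $r<1$. The value at $0+$ and the limit $\theta\uparrow\infty$ follow from \eqref{e:F} and \eqref{e:g}. Jensen's inequality gives $g_\theta\le\theta f$. Dividing the estimate in (a) by $\theta w$, and letting first $\theta\downarrow0$ and then $w\to\infty$, gives $g_\theta/\theta\to f$.

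It remains to prove convexity, since a positive convex function that tends to zero is decreasing. Write $F=F_\theta$ and $a_0=1$. Differentiating \eqref{e:g},
\begin{equation}\label{e:gprime}
1-g_\theta'(z)=\frac{F(r)(1+F(r))}{rF'(r)}=\frac{\sum_{j\ge1}d_ja_jr^j}{\sum_{j\ge1}ja_jr^j},
\qquad d_j=\frac1{a_j}\sum_{i=1}^ja_ia_{j-i}.
\end{equation}
Suppose that $d_j/j$ is nondecreasing. Then the ratio in \eqref{e:gprime} is nondecreasing in $r$, because its derivative in $\log r$ is the covariance of $j$ and $d_j/j$ under weights proportional to $ja_jr^j$. Since $r$ decreases with $z$, convexity follows.

To check the monotonicity, put $v=e^{\kappa\theta}$ and $u=e^{\delta\theta}$, so that $1\le u\le\sqrt v$. Then $a_4=1/v$ and $a_j=uv^{3-j}$ for $j\ge5$. We find $d_j=j$ for $j\le3$, and
\begin{align*}
d_4&=1+3v, & d_5&=1+(2v+2v^2)/u,\\
d_6&=1+2v+(2v^2+v^3)/u, & d_7&=1+2v+2v^2+2v^3/u,\\
d_8&=1+2v+2v^2+2v^3+v^3/u, & d_j&=1+2v+2v^2+4v^3+(j-9)uv^3\quad(j\ge9).
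\end{align*}
For $j=3,\dots,7$, the differences $jd_{j+1}-(j+1)d_j$ are, in order,
\begin{gather*}
9(v-1),\qquad \frac{8(v+v^2)}u-1-15v,\qquad
10\Big(v-\frac vu\Big)+\frac{5v^3-2v^2-2v}u-1,\\
12\Big(v^2-\frac{v^2}u\Big)+\frac{5v^3-2v^2}u-2v-1,\qquad
14v^3-\frac{9v^3}u-2v^2-2v-1 .
\end{gather*}
All are nonnegative; for the second one, use $v+v^2\ge2v^{3/2}\ge2uv$. Finally, $d_9-d_8\ge v^3\ge d_8/8$, and $d_{j+1}-d_j=uv^3\ge d_j/j$ for $j\ge9$.

(c) The shear $(z,t)\mapsto(z,y)=(z,t-z)$ maps the region $\{z>0,\ 0<t<g_\theta(z)\}$ onto
\[
\big\{y<\kappa\theta,\ \ \max(0,-y)<z<\log(1+1/F_\theta(e^y))\big\},
\]
whose area is $\Phi(\theta)$. In the variable $\theta$, the function $g_\theta(z)$ is increasing and concave by (a), and smooth by \eqref{e:g}. Hence $0\le\partial_\theta g_\theta\le f$. Dominated convergence gives the regularity of $\Phi$ and the first limit, where $\int_0^\infty f=\kappa/3-\delta/20$. The second limit is $\int_0^\infty g_\infty$ by monotone convergence. The area formula also holds for $\theta=\infty$. There the ranges $r<1$ and $r>1$ contribute equally, and the total is
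\[
2\int_0^1\log\frac{1-r^4}{1-r^3}\,\frac{dr}r=\frac{\pi^2}3\Big(\frac13-\frac14\Big)=\frac{\pi^2}{36}.\qedhere
\]
\end{proof}

\subsection{Comparison of the quench with independent seeds}

A single plus spin disappears. Two plus spins also disappear, unless they are diagonally adjacent. A diagonal pair gains a third site with probability $1/2$, and then a fourth with probability $1/3$. So it becomes a seed with probability $1/6$, and otherwise it disappears. A square has two diagonals, which explains the value $\rho=p^2/3$. The next two lemmas make this comparison precise enough for exponentially large tori.

\begin{lem}\label{l:below}
Under (S) or (Q), there is $\rho_-\sim\rho$ with the following property. Let $Q$ be a rectangle with $w+1<N$ columns and $h$ rows, where $\rho^{-1/2}\le h<N$. From the randomness inside $Q$ and independent auxiliary variables, one can construct a word $\omega$ of $w$ independent letters with $\PP(\omega_j=0)=e^{-\rho_-h}$. Whenever $\omega_j=1$, the set $\sigma_0\cap Q$ contains a seed anchored in the $j$th column of $Q$. The same holds with rows and columns exchanged.
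\end{lem}

\begin{proof}
Under (S), use the anchors outside the top row and thin them. Under (Q), let $b=\lceil p^{-1/10}\rceil$. Cut $Q$ into bands of $b^2$ rows, discarding a remainder. Cut the $i$th band into blocks, with a cut after each column $j\equiv i\pmod b$. Run the dynamics separately in each block, with the outside frozen to minus. Every seed produced in this way is contained in $\sigma_0$.

Call all columns of a block except the last one \emph{available}. For a nonempty set $J$ of available columns, let $E_J$ be the following event. The initial plus sites of the block form exactly $|J|$ diagonal pairs, whose squares are anchored in the columns of $J$ and in rows differing by at least $4$, and each pair becomes a seed. Such pairs evolve independently, so
\[
\PP(E_J)\ge\beta^{|J|},\qquad \beta=(b^2-8b)\frac{p^2}3(1-p)^{b^3}\sim\rho b^2 .
\]
The events $E_J$ are disjoint. We can therefore thin them so that the available columns are marked independently with probability $\beta$, each marked column containing the anchor of a seed. Since $h/b^2\gg b$, each of the first $w$ columns of $Q$ is available in $(1-o(1))h/b^2$ bands. A final thinning makes the probabilities equal to $1-e^{-\rho_-h}$.
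\end{proof}

Set $M=\lceil\rho^{-1/10}\rceil$. In a collection of seeds, a seed is \emph{crowded} if its anchor is within distance $3M$ of another anchor. A box of side larger than $N$ is understood to be $\Lambda$.

\begin{lem}\label{l:above}
Assume the hypotheses of Theorem~\ref{t:main}(i) or (ii). There are $\rho_+\sim\rho$ and a random collection $S$ of seeds, whose closure contains $\sigma_0$, with the following property. For fixed $\theta,L_0\in(0,\infty)$, w.h.p.\ all boxes of side $L_0/\rho$ satisfy, uniformly:
\begin{itemize}
\item[(a)] the box contains $O(1/\rho)$ seeds, of which $o(1/\rho)$ are crowded;
\item[(b)] every family of at most $\rho^{-19/20}$ disjoint strips in the box satisfies
\begin{equation}\label{e:strips}
\sum_Qw(Q)\,g_\theta(\rho_+h(Q))\le\theta\sum_Qc(Q)+2\log N+o(1/\rho),
\end{equation}
where $c(Q)$ is the cost of the word of $Q$ with respect to $S$.
\end{itemize}
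\end{lem}

\begin{proof}
We use the following observation twice. Partition $\Lambda$ into blocks with sides between $b$ and $2b$, where $b=o(1/\rho)$. Attach to each block a variable $Y\ge0$ that depends only on the randomness within distance $O(b)$. Suppose that, uniformly over blocks,
\begin{equation}\label{e:rare}
\EE\,e^{tY}\le1+o(\rho b^2)\qquad\text{for each fixed }t>0 .
\end{equation}
Split the blocks into boundedly many classes of independent variables. H\"older's inequality gives $\EE\exp(t\sum Y)\le e^{o(1/\rho)}$, where the sum runs over the blocks meeting a box of side $O(1/\rho)$. Since $t$ is arbitrary and $\log N=O(1/\rho)$, w.h.p.\ this sum is $o(1/\rho)$ for every such box.

\paragraph{Independent seeds.}
Take $\rho_+=\rho$ and the given seeds. Chernoff's bound gives the first part of (a). For the second, take $b=M$ and let $Y$ count the crowded seeds anchored in a block. Then $\EE e^{tY}\le1+O(\rho^2M^4)$, so \eqref{e:rare} holds.

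Disjoint strips have independent words. By Lemma~\ref{l:word}(a) and Markov's inequality, a given family violates \eqref{e:strips} with error term $\varepsilon/\rho$ with probability at most $N^{-2}e^{-(\varepsilon-o(1))/\rho}$. The number of families is at most $N^2\exp(O(\rho^{-19/20}\log(1/\rho)))$. This proves (b).

\paragraph{The quench.}
Take $b=\lceil p^{-1/10}\rceil$ and $t_0=\log^2(1/p)$. Let $U_x$ be the ball of radius $5b$ around $x$. An initial plus site $x$ is \emph{good} if all of the following hold, and \emph{bad} otherwise:
\begin{itemize}
\item $U_x$ contains at most two initial plus sites, and the dynamics started from these alone is frozen at time $t_0$;
\item any initial plus site within distance $2$ of $x$ lies in the block of $x$;
\item no self-avoiding path of $b$ sites in $U_x$ has rings at increasing times in $[0,t_0]$.
\end{itemize}
A block contains a bad site with probability
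\[
O\big(p^3b^6+b^2e^{-t_0/2}+p^2b+b^2(4t_0)^b/b!\big)=o(\rho b^2).
\]
It contains at least $j$ initial plus sites with probability at most $(4b^2p)^j$. Using this bound for $j\ge3$, we see that the number of bad sites in a block satisfies \eqref{e:rare}.

For good $x$, let $H_x$ be the closure of the initial plus sites within distance $2$ of $x$. Disagreements between two evolutions travel along paths with increasing ring times. Hence, up to time $t_0$ and within distance $5$ of $x$, the evolution agrees with the one started from the plus sites of $U_x$ alone. In particular, no site outside $H_x$ and adjacent to it flips to plus before $t_0$. By induction on the flips, the configuration stays inside the union of the sets $H_x$ and the closure of the bad sites until time $t_0$. At that time each $H_x$ is either entirely minus or a plus seed.

Let $S_1$ consist of the seeds that arise from blocks with exactly two initial plus sites, these being evolved on their own. It contains all the seeds $H_x$ just mentioned. Its restrictions to the blocks are independent. Each restriction has at most one element, and equals a given seed with probability at most $p^2/3$. Choose $\rho_+\sim\rho$ with $(1-e^{-\rho_+})e^{-4b^2\rho_+}\ge p^2/3$. Block by block, we can then couple $S_1$ inside a collection $S_0$ of independent seeds with parameter $\rho_+$.

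Let $S$ be $S_0$ together with a seed anchored at each bad site. Its closure contains $\sigma_0$. Each added seed changes the total cost of disjoint strips by $O(1)$, and is within distance $3M$ of $O(1)$ uncrowded seeds of $S_0$. Thus (a) and (b) pass from $S_0$ to $S$.
\end{proof}

Theorem~\ref{t:main} is unaffected when $\rho$ is multiplied by $1+o(1)$. We accordingly write $\rho$ for $\rho_-$ in Section~\ref{s:upper}, and for $\rho_+$ in Section~\ref{s:lower}.

\section{A candidate for optimality}\label{s:upper}

\subsection{The policy}

Let $\ell=\lceil\rho^{-3/4}\rceil$ and $V_k=[0,k\ell)^2$. Apply Lemma~\ref{l:below} to $[k\ell,(k+1)\ell)\times[0,k\ell)$ and to its mirror image in the diagonal. This gives independent words $\omega_k,\omega_k'$, $k\ge1$, of length $\ell-1$ and with parameter $z=\rho k\ell$. For each letter $1$ we select one corresponding seed. Call a word \emph{free} if it begins and ends with $1$ and does not contain $000$.

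\begin{lem}\label{l:stage}
Let $(k+2)\ell\le N$, and suppose that the state contains $V_k$ and the selected seeds. Some policy, which only flips minus spins, fills $V_{k+1}$ in an expected number of epochs at most
\begin{equation}\label{e:stage}
c(\omega_k)+c(\omega_k')+O\big(|n(\omega_k)-n(\omega_k')|+|m(\omega_k)-m(\omega_k')|+\sqrt\ell\,\big).
\end{equation}
If both words are free, the state already contains $V_{k+1}$.
\end{lem}

\begin{proof}
The policy keeps track of a plus rectangle $D$ with $V_k\subseteq D\subseteq V_{k+1}$. A selected seed separated from the right or top side of $D$ by at most one line is absorbed at no cost. This proves the last assertion.

If the gap from one of these two sides to its next selected seed has width exactly three, we repeat a bridging flip until it changes something. Otherwise we flip the site diagonally adjacent to the top right corner of $D$. We update $D$ according to the evolution of $D$ alone, or of $D$ and the seed being bridged, driven by the actual clocks. If the bridged seed gains a layer, we keep it and measure the gap to the enlarged seed. Layers outside $V_{k+1}$ are ignored. If the chosen site is already plus in the true state, the true action is to do nothing. By monotonicity, the true state always contains $D$.

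A run of $j\ge1$ zeros between two ones is a gap of width $j-1$. If $j=3$, it requires one column from diagonal flips. If $j\ge4$, it requires $j-4$ such columns, then on average $12/7$ bridging flips, and then one further column with probability $173/504$. Write $n=n(\omega_k)$ and $m=m(\omega_k)$. Each diagonal flip gives a column with probability $4/9$. So the number $X$ of diagonal flips needed by the right side has variance $O(\ell)$ and mean
\[
\EE X=\frac94\Big(n-2m+\frac{173}{504}m\Big)+O(1).
\]
Consequently $\frac12\EE X+\frac{12}7m=c(\omega_k)+O(1)$. The same holds for the number $X'$ needed by the top side. The diagonal flips serve both sides at once, so their number is $\max(X,X')=\frac12(X+X'+|X-X'|)$. This gives \eqref{e:stage}.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{t:main}}

Let $k_1=\lceil\rho^{-3/8}\rceil$. Then $k_1\sqrt\ell=o(1/\rho)$. W.h.p.\ all words with $k\ge k_1$ consist of ones, since $\sum_{k\ge k_1}2\ell e^{-\rho k\ell}\to0$.

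\paragraph{Case (i), and case (ii) with $\alpha=0$.}
Put $\xi=\infty$ in the second case. W.h.p.\ $V_1$ contains a seed, by Lemma~\ref{l:below}. We fill $V_1$ with the flips of Lemma~\ref{l:local}(a), apply Lemma~\ref{l:stage} as long as $(k+2)\ell\le N$, and add the last $O(\ell)$ layers as at the start. The first and last parts cost $O(\ell)$. All the counts $n$ and $m$ have variance $O(\ell)$, and the two words of a stage have the same law. So the sum of \eqref{e:stage} over the stages with $k<k_1$ is, in probability,
\[
2\sum_k\ell f(\rho k\ell)+o(1/\rho)=\frac2\rho\int_0^\xi f(z)\,dz+o(1/\rho).
\]
For $\xi=\infty$ the constant is $\cC(0)$, by Lemma~\ref{l:word}(c).

\paragraph{Case (ii) with $0<\alpha\le\pi^2/36$.}
Fix $\alpha'\in(0,\alpha)$. By Lemma~\ref{l:word}(c), the function $\Phi(\theta)-\theta\Phi'(\theta)$ is continuous, with limits $0$ and $\pi^2/36$. Choose $\theta$ at which it equals $\alpha'$.

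For each $k<k_1$, choose a pair $(n_k,m_k)$ that maximizes $q_ke^{-\theta c_k}$, where
\[
q_k=\PP\big(n(\omega_k)=n_k,\ m(\omega_k)=m_k\big),\qquad c_k=\kappa n_k-\delta m_k .
\]
There are at most $\ell^2$ possible pairs, so $q_ke^{-\theta c_k}\ge\ell^{-2}Z_{\ell-1}(\theta,\rho k\ell)$. On the other hand, $q_ke^{-\theta'c_k}\le Z_{\ell-1}(\theta',\rho k\ell)$ for every $\theta'>0$. Put $I=-\rho\sum_k\log q_k$ and $\bar c=\rho\sum_kc_k$. Lemma~\ref{l:word} yields
\[
I+\theta\bar c\le\Phi(\theta)+o(1),\qquad I+\theta'\bar c\ge\Phi(\theta')-o(1).
\]
Letting $\theta'$ approach $\theta$ from either side shows that $\bar c\to\Phi'(\theta)$. Hence $I\le\alpha'+o(1)$.

Let $k_2=\lceil\rho^{-3}\rceil$. Call $V_{k_2}$ \emph{favorable} if the following independent events occur:
\begin{itemize}
\item the seeds anchored at $(j,j)$, $0\le j\le\ell-2$, are present in the initial sample, so that $V_1\subseteq\sigma_0$;
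\item for $k<k_1$, both words have the counts $(n_k,m_k)$;
\item for $k_1\le k<k_2$, both words consist of ones.
\end{itemize}
Their probabilities are $\rho^{O(\ell)}=e^{-o(1/\rho)}$, $e^{-2I/\rho}$ and $1-o(1)$. The torus contains $e^{(2\alpha+o(1))/\rho}$ disjoint translates of $V_{k_2}$, so w.h.p.\ one of them is favorable. By Lemma~\ref{l:stage}, it can be filled at expected cost $(2\Phi'(\theta)+o(1))/\rho$.

By Lemma~\ref{l:below} and a union bound, w.h.p.\ every $2\times k_2$ and every $k_2\times2$ rectangle contains a plus seed. On this event, filling the favorable square fills the torus. Finally,
\[
2\Phi'(\theta)=\frac{2(\Phi(\theta)-\alpha')}\theta\le\cC(\alpha').
\]
We let $\alpha'\uparrow\alpha$ and use that $\cC$, being finite and convex, is continuous on $(0,\infty)$.

\paragraph{Case (iii).}
Replace the second condition above by the requirement that both words be free. By Lemma~\ref{l:word}(a), $\omega_k$ is free with probability at least $\rho^2e^{-\ell g_\infty(\rho k\ell)}$. Since $g_\infty$ is decreasing with integral $\pi^2/36$, a square is now favorable with probability at least $\exp(-(\pi^2/18+o(1))/\rho)$. As $2\alpha>\pi^2/18$, w.h.p.\ a favorable square exists and $\sigma_0=\Lambda$. This proves (iii), and also (ii) for $\alpha>\pi^2/36$. \qed

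\section{Rigorous study of arbitrary policies}\label{s:lower}

Fix $\theta\in(0,\infty)$ and an integer $K\ge10$. Implicit constants may depend on both. We write $g=g_\theta$, and we condition on $\sigma_0$ and on the collection $S$ of Lemma~\ref{l:above}.

\subsection{The auxiliary MDP}

We construct a process that dominates the true one and whose local geometry is simple. Its states are families of rectangles. Let $\phi(D)$ be the sum of the width and the height of $D$. A rectangle is \emph{large} if $\phi(D)\ge M$, and \emph{small} otherwise. We use two operations:
\begin{itemize}
\item adding at most $K$ layers to one rectangle;
\item \emph{merging} two rectangles at distance at most $K$, that is, replacing them by the smallest rectangle that contains both and a shortest path between them.
\end{itemize}
We regard a merger at distance greater than $2$ as first adding at most $K$ \emph{gift layers} to one of the two rectangles, so that their distance becomes $2$. In a merger at distance at most $2$, the projections on each axis leave at most one point uncovered between them, and $\phi$ is subadditive.

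A pair of rectangles is \emph{admissible} in two cases. Either their distance exceeds $K$; or one is large, the other is small, their distance is at least $3$, and the small one is at distance greater than $K$ from all corners of the large one. A family is \emph{clean} if all pairs are admissible and each projection either is the whole circle or misses more than $K$ points. The union of a clean family is robust.

To \emph{clean} a family, we repeatedly merge inadmissible pairs, and close with gift layers any projection that misses at most $K$ points. Mergers of two large rectangles always have priority; other ties are broken by a fixed rule. The result contains the closure of the original family.

We say that $B$ \emph{faces} the right side of $A$ with gap $d$ if $d$ columns separate this side from $B$, and the rows of $B$ are rows of $A$ other than its end rows. Other sides are treated symmetrically. In a clean family, a rectangle within distance $K$ of a large rectangle faces one of its sides, because otherwise it would be within distance $K$ of a corner.

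Suppose that a small rectangle $B$ faces a side of a large rectangle $A$ with gap $3$, and that no rectangle faces this side with gap $2$. The sites in the middle of the gap, directly between $A$ and $B$, are called \emph{bridging sites}. A \emph{successful bridging} is an epoch at which such a site is chosen and layers are added. It carries a \emph{rebate}, equal to $\delta$ if the side of $B$ facing $A$ has length two, and equal to $1$ otherwise. Other epochs have no rebate.

\begin{lem}\label{l:epoch}
Let $\eta$ be a clean family and $x\in\Lambda$. As a function of fresh clocks, one can add at most two \emph{paid layers} to one rectangle of $\eta$ so that the closure of the new family contains $\Rel(\eta\cup\{x\})$, and so that the \emph{credit}
\[
\kappa\cdot(\text{number of paid layers})-\text{rebate}
\]
has mean at most $1+\varepsilon_K$. Here $\varepsilon_K$ depends only on $K$ and tends to zero as $K\to\infty$.
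\end{lem}

\begin{proof}
If $x\in\eta$, or if $x$ is at distance greater than $2$ from $\eta$, nothing needs to be added. Otherwise, only $x$ and its neighbors can be susceptible in $\eta\cup\{x\}$, and $x$ is. So the first flip restores $\eta$ with probability at least $1/5$. We use the first of the following cases that applies.

\emph{Case 1: adding one layer to $\eta$ puts $x$ in the closure.} Add this layer unless the first flip restores $\eta$. The mean credit is at most $4\kappa/5<1$. In the remaining cases, $x$ is at distance exactly $2$ from $\eta$.

\emph{Case 2: only one rectangle $D$ is at distance $2$ from $x$, and $x$ lies in a row or column of $D$.} The only susceptible sites are $x$ and the site $y$ between $x$ and $D$. If $y$ flips first, then with probability at least $1/9$ the next two flips remove $x$ and $y$. So $\eta$ is restored with probability at least $5/9$. Otherwise add two layers, covering $x$. The mean credit is at most $2\kappa\cdot\frac49=1$.

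\emph{Case 3: only one rectangle $D$ is at distance $2$ from $x$, and $x$ is diagonally adjacent to a corner.} Let $D'=\Rel(D\cup\{x\})$, computed with the same clocks. By Lemma~\ref{l:local}(b), replacing $D$ by $D'$ gives mean credit $1$.

If $D$ is small, it faces a side of every other rectangle within distance $4$. It follows that $[D\cup\{x\}]$ is at distance at least $3$ from all other rectangles, so $D'$ is the exact outcome.

If $D$ is large, no other rectangle is within distance $K$ of the corner. Let $U$ be the ball of radius $2$ around $x$, and let $t_1$ be the time of the last flip in $U$ for the evolution of $D\cup\{x\}$. The proof of Lemma~\ref{l:local}(b) shows that $t_1$ is tight, uniformly in $D$. It also shows that only $x,y,y'$ can be plus temporarily without belonging to $D'$. Disagreements travel along paths with increasing ring times. Hence the evolutions of $D\cup\{x\}$ and $\eta\cup\{x\}$ agree in $U$ until time $t_1$, except with a probability that tends to zero as $K\to\infty$.

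All neighbors of $x,y,y'$ lie in $U$. On the event of agreement, induction on the flips therefore keeps the second evolution inside $[\eta\cup D']\cup\{x,y,y'\}$ until $t_1$. At time $t_1$ it is inside $[\eta\cup D']$, and there it remains. We replace $D$ by $D'$ on this event, and add both layers on its complement.

\emph{Case 4: several rectangles are at distance $2$ from $x$.} By admissibility there are exactly two, a large one $A$ and a small one $B$, and $x$ is far from the corners of $A$. Say that $x$ lies two columns to the right of $A$. No rectangle faces this side with gap $2$, since Case~1 would then apply. Thus $x$ is a bridging site.

If $B$ has more than two rows, add two layers to $A$ unless the first flip restores $\eta$. The mean credit is at most $\frac45(2\kappa-1)=1$.

If $B$ has two rows, note that $x$ and the two layers bordering the gap are at distance at least $3$ from all rectangles other than $A$ and $B$. So the evolution is that of Lemma~\ref{l:local}(c) until $x$ acquires two plus neighbors. If this happens, add two layers to $A$. Otherwise add the single layer that is formed, if any. The mean credit is $1$ by \eqref{e:delta}.
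\end{proof}

Let $\eta_0$ be obtained by cleaning $S$. Given any policy for the true process $(\sigma_t)$, obtain $\eta_{t+1}$ from $\eta_t$ by applying Lemma~\ref{l:epoch} at the chosen site, with the same clocks, and then cleaning. If no site is chosen, nothing changes. Monotonicity gives $\sigma_t\subseteq\eta_t$ for all $t$, also if the policy flips plus spins to minus.

Let $\Gamma_t$ be the total credit of the first $t$ epochs. The credit of an epoch is at least half its number of paid layers, so $\Gamma_t$ is nondecreasing. Moreover, $\Gamma_t-(1+\varepsilon_K)t$ is a supermartingale with bounded increments.

\subsection{The variational problem}\label{s:var}

Following \cite{H}, for $u\in[0,\infty)^2$ we let
\[
W(u)=\inf_\gamma\int_\gamma\big(g(b)\,da+g(a)\,db\big),
\]
where $\gamma$ ranges over the piecewise linear paths from $0$ to $u$ along which both coordinates $(a,b)$ are nondecreasing. Vectors are compared coordinatewise.

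\begin{lem}\label{l:W}
\begin{itemize}
\item[(a)] $W(a+s,b+t)\le W(a,b)+sg(b)+tg(a)$ for $s,t\ge0$.
\item[(b)] If $\max(u,u')\le u''\le u+u'$, then $W(u'')\le W(u)+W(u')$.
\item[(c)] If $a\le b$, then $W(a,b)=W(b,a)\ge2\int_0^ag+(b-a)g(a)$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), append a segment and use that $g$ is decreasing. For (b), let $\gamma$ be a path to $u'$, and append $\min(u+\gamma,u'')$ to a path to $u$. The appended path has smaller increments and larger coordinates than $\gamma$, so its integral is no larger.

For (c), call the right-hand side $J(a,b)$ and extend it symmetrically. For $0<a\le b$ we have $\partial_bJ=g(a)$ and, by convexity, $\partial_aJ=g(a)+(b-a)g'(a)\le g(b)$. Integrating along any path gives $J\le W$.
\end{proof}

For an $a\times b$ rectangle $D$, put $\Psi(D)=W(\rho a,\rho b)/\rho$. Since $g\le\kappa\theta$, enlarging $D$ increases $\Psi$ by at most $\kappa\theta$ times the increase of $\phi$, and $\Psi(D)\le\kappa\theta\phi(D)$.

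\subsection{The credit needed to build a large rectangle}

The next lemma is deterministic: it holds for every sequence of actions and outcomes.

\begin{lem}\label{l:credit}
Let $L\le2N$ be of order $1/\rho$, and assume the conclusions of Lemma~\ref{l:above} for a sufficiently large $L_0$. Let $R_*$ be the first rectangle with $\phi(R_*)\ge L$ that is produced by an operation. Let $\Gamma$ be the credit accumulated up to and including the epoch of this operation, with $\Gamma=0$ if it belongs to the initial cleaning. Then, uniformly over all histories,
\begin{equation}\label{e:credit}
\theta\,\Gamma\ge\Psi(R_*)-2\log N-o(1/\rho).
\end{equation}
\end{lem}

\begin{proof}
Stop immediately after the operation that produces $R_*$. All rectangles then have $\phi=O(1/\rho)$. We may assume $\Gamma\le\kappa\phi(R_*)$, so that there are $O(1/\rho)$ paid layers. The \emph{history} of a rectangle is the tree of operations that built it from seeds.

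\paragraph{Branches and phases.}
Consider the histories of the current rectangles within distance $4$ of $R_*$, including $R_*$ itself. They lie in a box of side $O(1/\rho)$. By Lemma~\ref{l:above}(a), they involve $O(1/\rho)$ seeds, mergers and layers.

A \emph{birth} is an operation that produces a large rectangle from small ones only. By subadditivity,
\begin{equation}\label{e:phi}
\phi(D)\le\#\{\text{layers in the history of }D\}+4\,\#\{\text{seeds in the history of }D\}.
\end{equation}
Different births have disjoint histories, so there are $O(1/(\rho M))$ births.

A \emph{growth step} adds layers to a large rectangle, or merges it with a small one. Take the maximal chains of growth steps, and cut them after each step at which a projection becomes the whole circle. We call the resulting chains $D_0\subseteq\dots\subseteq D_k$ \emph{branches}. There are $O(1/(\rho M))$ of them.

Omit the last step of each branch, and divide the remaining steps into consecutive \emph{phases}. A phase ends as soon as $\phi$ has increased by at least $M$, or when the steps run out. It leads from a rectangle $R'$ to a rectangle $R$ with $\phi(R)-\phi(R')\le3M$. The growth steps increase $\phi$ by $O(1/\rho)$ in total, so there are $O(1/(\rho M))$ phases.

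From now on, unless stated otherwise, we only consider the history of $R_*$. Births, last steps of branches, and mergers of two large rectangles are called \emph{irregular steps}. We \emph{assign} each seed and each layer to the step at which it first becomes part of a large rectangle. It is thereby assigned either to a phase or to an irregular step.

A phase from $R'$ to $R$ has at most four strips. The right strip consists of the columns of $R$ to the right of $R'$, restricted to the rows of $R'$. The left, top and bottom strips are defined in the same way. If a projection of $R'$ is the whole circle, there are no strips in that direction.

\emph{All these strips are disjoint.} Indeed, before a growth step $D_{i-1}\to D_i$, the large rectangles are at mutual distances greater than $K$. If $D_i$ meets another large rectangle, the priority rule makes this step the last of its branch. So, for a step within a phase, $D_i\setminus D_{i-1}$ is disjoint from the union of the large rectangles just before the step. This union increases with time, which proves the claim.

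Call a seed \emph{exceptional} if it is crowded, or if it lies within distance $10M$ of a corner of the initial rectangle of some phase. A ball of radius $10M$ meets $O(1)$ uncrowded seeds. Hence there are $o(1/\rho)$ exceptional seeds in $R_*$.

Let $n_{\rm ph}$ and $n_{\rm irr}$ be the numbers of layers, paid or gift, assigned to phases and to irregular steps. Attribute each successful bridging to a phase in which its large rectangle occurs, if there is one, and let $\Delta$ be the sum of the rebates so attributed. We shall prove
\begin{align}
\Psi(R_*)&\le\sum_Qw(Q)g(\rho h(Q))+\kappa\theta\,n_{\rm irr}+o(1/\rho),\label{e:one}\\
\sum_Qc(Q)&\le\kappa\,n_{\rm ph}-\Delta+o(1/\rho),\label{e:two}\\
\kappa(n_{\rm ph}+n_{\rm irr})-\Delta&\le\Gamma+o(1/\rho),\label{e:three}
\end{align}
where the sums run over all strips. There are $O(\rho^{-9/10})$ strips, so \eqref{e:strips} applies to them. Together, these four inequalities give \eqref{e:credit}.

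\paragraph{Proof of expression \eqref{e:one}.}
We follow the sum of $\Psi$ over the large rectangles of the history. By Lemma~\ref{l:W}(a), a phase increases it by at most the sum of $w(Q)g(\rho h(Q))$ over its strips. By Lemma~\ref{l:W}(a) and (b), a merger of two large rectangles increases it by $O(1)$.

At a birth or a last step, subadditivity bounds the increase by $\kappa\theta$ times the number of assigned layers, plus $4\kappa\theta$ times the number of assigned seeds. If several seeds are assigned to such a step, they lie in a rectangle with $\phi\le3M$, and so all are crowded. The seeds assigned to irregular steps therefore contribute $o(1/\rho)$ in total.

\paragraph{Proof of expression \eqref{e:two}.}
Fix a phase from $R'$ to $R$. Let $e$ be the number of exceptional seeds that are assigned to it or anchored in $R\setminus R'$. The sum of $1+e$ over all phases is $o(1/\rho)$, so we may allow an error $O(1+e)$. Let $\omega$ be the word of the right strip.

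We first count layers. Let $\omega^+$ be the word obtained by extending the strip to all rows of $R$. It differs from $\omega$ in at most $e$ letters. Take a maximal run of $j\ge3$ zeros in $\omega^+$, and let $J$ be the set of its last $j-1$ columns. Neither $R'$ nor any seed contained in $R$ meets these columns.

Consider the rectangles formed while $R$ is built from $R'$ and the assigned seeds. Their horizontal projections lie in that of $R$, which is a proper arc. We claim that if such a rectangle does not extend beyond both ends of $J$, then all its columns in $J$ have been added as layers; and that if it does, all but at most one have. Both statements are preserved when a layer is added. They are also preserved by a merger at distance at most $2$. Such a merger creates a new column in $J$ only if the two rectangles come from opposite ends of $J$, and then it creates only one. Applying the claim to $R$, at least $j-2$ columns of $J$ are layers. So at least
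\begin{equation}\label{e:layers}
n(\omega^+)\ge n(\omega)-O(e)
\end{equation}
vertical layers assigned to the phase lie in the columns of the right strip.

We next count rebates, using the following fact.
\begin{itemize}
\item[$(*)$] Between two successful bridgings at the same side of a branch, the small rectangle of the first one is absorbed into the branch.
\end{itemize}
Indeed, after the first success the gap is at most $2$. At the second one the family is clean, and no rectangle faces that side with gap $2$.

Let $P_1<\dots<P_k$ be the last columns of the large rectangle at the successful right-side bridgings of the phase, and let $B_1,\dots,B_k$ be their small rectangles. By $(*)$, for $i<k$ the columns of $B_i$ lie in $[P_i+4,P_{i+1}]$, and its seeds and layers are assigned to the phase. Discard $i=1$, $i=k$, and all $i$ for which the history of $B_i$ has an exceptional seed. This removes at most $2+e$ indices. Each remaining $B_i$ is built from a single seed. It also lies in the right strip, since otherwise its seed would be within distance $10M$ of a corner of $R'$.

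At the $i$th bridging, the columns $P_i+1,P_i+2,P_i+3$ contain no plus site in the rows of $R'$. Hence $\omega$ vanishes at $P_i,\dots,P_i+3$. The seed of $B_i$ gives a later letter $1$ before $P_{i+1}$. Thus the remaining indices give distinct occurrences of $00001$ in $\omega$, and the rebates of size $\delta$ among them add up to at most $\delta\,m(\omega)$.

If a remaining rebate equals $1$, then $B_i$ has more than two rows. Its history therefore contains a horizontal layer in a row of $R'$. This layer is not counted in \eqref{e:layers} for any of the four strips, and its weight $\kappa>1$ pays for the rebate.

The other strips are treated in the same way. For the left and bottom ones the pattern is $10000$, whose count differs from $m$ by at most one. Distinct strips use distinct layers. Summing over strips and phases gives \eqref{e:two}.

\paragraph{Proof of expression \eqref{e:three}.}
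Gift layers occur, at most $K$ at a time, in three situations. The first is an irregular step. The second is a merger of two small rectangles, and the number of these is at most the number of crowded seeds. The third is the absorption, during a phase, of a small rectangle within distance $K$ of a corner, and such a rectangle brings an exceptional seed. Hence all but $o(1/\rho)$ of the layers are paid.

Credits are nonnegative. So $\Gamma$ is at least the total credit of the epochs whose layers belong to the history of $R_*$. It remains to show that only $o(1/\rho)$ rebates of these epochs are missing from $\Delta$.

A rebate can be missing because its large rectangle belongs to the history but to no phase. There are at most two such rectangles per branch, and by $(*)$ each has at most four successful bridgings. Otherwise, the large rectangle is outside the history of $R_*$ while the small one is inside it. Then the small rectangle never joins that branch. By $(*)$, this happens at most once per side of the branch. Such a branch belongs to the history of a rectangle within distance $4$ of $R_*$, and there are $O(1/(\rho M))$ of those branches. This proves \eqref{e:three} and the lemma.
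\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{t:main}}

We may assume that the claimed limit $c_*$ is positive. Fix $0<c_1<c_2<c_*$. At time $\tau$ the auxiliary state is all-plus, so $R_*$ has appeared.

In case (i), take $L=2N$, so that $R_*=\Lambda$. Since $\rho\log N\to0$, Lemmas~\ref{l:W}(c) and~\ref{l:credit} give
\[
\rho\,\Gamma_\tau\ge\frac2\theta\int_0^\xi g_\theta(z)\,dz-o(1).
\]
By Lemma~\ref{l:word}(b), this exceeds $c_2$ if $\theta$ is small.

In case (ii), choose $\theta$ and $a_0$ such that $2(\int_0^{a_0}g_\theta-\alpha)/\theta>c_2$. Then choose $b_0$ with $(b_0-a_0)g_\theta(a_0)\ge2\int_0^{a_0}g_\theta$, and take $L=2b_0/\rho$. The longer side of $R_*$ is at least $b_0/\rho$. Whether or not its shorter side exceeds $a_0/\rho$, Lemma~\ref{l:W}(c) gives $\rho\Psi(R_*)\ge2\int_0^{a_0}g_\theta$. Lemma~\ref{l:credit} again yields $\rho\,\Gamma_\tau\ge c_2$ for large $N$.

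These conclusions hold for every fixed $K$. Choose $K$ with $(1+\varepsilon_K)c_1<c_2$. By the Azuma--Hoeffding inequality, there is $c_3>0$ such that w.h.p.
\begin{equation}\label{e:tail}
\sup_\pi\PP^\pi_{\sigma_0}\big(\tau\le c_1/\rho\big)\le
\sup_\pi\PP^\pi_{\sigma_0}\big(\Gamma_{\lfloor c_1/\rho\rfloor}\ge c_2/\rho\big)\le e^{-c_3/\rho}.
\end{equation}
Letting $c_1\uparrow c_*$ proves the lower bounds in (i) and (ii).

Finally, let $\lambda=e^{-s\rho}$. By \eqref{e:tail}, $(1-\lambda)v^*_\lambda(\sigma_0)\le e^{-sc_*}+o(1)$ in probability; this is trivial if $c_*=0$. By Jensen's inequality, $(1-\lambda)v^*_\lambda(\sigma_0)\ge e^{-s\rho T(\sigma_0)}$. This completes the proof of Theorem~\ref{t:main}. \qed

\section{Conclusions}\label{s:concl}

For dilute random initial states, the Ising MDP with many droplets can be solved to first order. Growing several droplets, preparing seeds ahead of the front, or passing through a stripe brings no gain at this order over growing one well-placed square. Two actions suffice. Diagonal flips advance two sides at once, and bridging flips cross gaps of width three. The second action matters at leading order: for $\rho N\to\infty$ and $\rho\log N\to0$, the computation of Section~\ref{s:upper} without it gives $3/4$ in place of $3293/4480$.

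One function $\Phi$ describes both the controlled and the uncontrolled problem. Its slope at zero gives the cost of growth in a typical environment. Its limit at infinity gives the threshold for spontaneous growth. The values in between describe the trade-off between the rarity of the starting region and the number of interventions.

Our results concern zero temperature, complete relaxation between epochs, and a fully observed configuration. They do not identify the exactly optimal action in a given state, nor the behavior of $T(\sigma_0)$ below order $1/\rho$ when $\rho\log N\to\pi^2/36$. It would also be interesting to know how the curve $\cC$ changes when the decision maker has to pay for locating a favorable region.

\end{document}
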